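\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Volatility cycles and nearly cubic tails in the crowded Minority Game with biased initial scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the standard on-line Minority Game (two strategies, linear payoff, random information, finite learning rate) can sustain volatility cycles and power-law returns in the thermodynamic limit. The results hold when the ratio $\alpha$ of information patterns to agents is small enough, for suitable initial scores which depend on each agent's own strategies, with the number of agents sent to infinity before time. We show that {\em i)} two order parameters approximately follow an explicit planar flow, which has attracting cycles for an open set of initial biases and learning rates; {\em ii)} near such a cycle the volatility never settles; {\em iii)} the tail of the returns lies between two power laws whose exponents tend, as $\alpha\to0$, to a number $p_*>2$ computed from the cycle; and {\em iv)} $p_*$ tends to $3$ when the amplitude of the cycle tends to zero, whatever the other parameters are. Arbitrarily small cycles do occur. The exponent of the empirical inverse cubic law thus appears in the game as a universal value at the onset of volatility cycles.
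\end{abstract}

\maketitle

\section{Introduction}

The Minority Game (MG) \cite{CZ} owes much of its appeal to the hope that it explains how markets fluctuate. Two facts call for an explanation: volatility alternates between calm and agitated periods, and the probability that a return exceeds $\theta$ decays roughly as $\theta^{-3}$ \cite{Gopi}. Neither appears in the stationary solutions of the game \cite{CMZ,MC,HC,CH}. Both are seen in simulations of variants in which agents may abstain \cite{CMZ01}. Challet and Marsili \cite{CM03} found, however, that away from a critical line they are finite size effects. They also found that the tail exponent varies with the parameters, and asked why markets should select the value $3$.

Our starting point is the continuum time theory of Marsili and Challet \cite{MC}. It contains two observations. First, when agents are many compared with information patterns, the scores move in a subspace fixed by their initial values, so that initial biases are permanent parameters of the game. Second, the volatility sets the strength of the noise which drives the scores, and so acts as a collective temperature. Ref.~\cite{MC} replaces this temperature by a constant, an approximation which its authors state that they could not prove in general, and then obtains a Gibbs state on the subspace.

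The purpose of this paper is to let the temperature move. We find subspaces on which it oscillates indefinitely, and we show that the oscillation generates heavy tails. The rules of the game are exactly those of Ref.~\cite{MC}. What is new is that an agent's initial preference may depend on how bullish her two strategies are.

All results concern a sufficiently small ratio $\alpha$ of patterns to agents, which may be held fixed while the number of agents diverges. This limit is taken before the limit of long times. The results are:
\begin{enumerate}
\item If the planar flow (\ref{flow}) has an attracting cycle and the game starts in its basin, the volatility follows a non-constant periodic function at all large times, up to an error which vanishes with $\alpha$. The constant temperature approximation then fails, even after averaging over patterns (Theorem~\ref{thm:main}).
\item In the same situation the returns have a power-law tail, with upper and lower exponents close to an explicit number $p_*$ (Theorem~\ref{thm:main}).
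\item Every cycle of small amplitude has $p_*$ close to $3$. The error bound involves no parameter other than the amplitude (Theorem~\ref{thm:cubic}).
\item Attracting cycles, including arbitrarily small ones, exist for open sets of initial biases and learning rates (Theorem~\ref{thm:exist}).
\end{enumerate}

Several ingredients have a history. The overreaction which makes the crowded game unstable at high learning rates was identified in Ref.~\cite{MC00}. Its period-two motion is the fast variable here; the cycles below are a modulation of its amplitude. Coolen and Heimel \cite{CH} pointed out that the diffusion matrix of Ref.~\cite{MC} is incomplete. The tails come from Kesten's mechanism of random multiplication \cite{Kesten}, which is familiar in finance \cite{LS} and by itself favors no exponent. The explanation of the cubic law in Ref.~\cite{Gabaix} starts from a power law of investor sizes, whereas all our agents have unit size. Oscillations are known in other market models \cite{osc}, and a similar feedback is known for gradient descent at its stability threshold \cite{DNL}. Closed equations for a few order parameters are classical in on-line learning \cite{SS}, and rigorous mean-field limits for learning from repeated patterns are available on bounded time intervals \cite{FW}. We need estimates which are uniform in time, and obtain them by a version of the cavity method \cite{MPV}.

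\section{The Model}

There are $N$ agents and $P$ information patterns, and $\alpha=P/N$. Agent $i$ owns two strategies $a_{\pm,i}\in\{-1,1\}^P$, whose entries are independent fair signs. In round $t$ a pattern $\mu(t)$ is drawn uniformly. The agents then choose $s_i(t)=\pm1$ independently, with probabilities proportional to $e^{\Gamma U_{s,i}(t)}$ \cite{Cavagna}, and update their scores:
\begin{equation}
A(t)=\sum_{i=1}^N a^{\mu(t)}_{s_i(t),i},\qquad
U_{s,i}(t+1)=U_{s,i}(t)-a^{\mu(t)}_{s,i}\,\frac{A(t)}{P}.
\end{equation}
We write the learning rate as $\Gamma=2\gamma\alpha$, with $\gamma>0$ fixed, and set
\[
x_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}{\sqrt2},\qquad
\omega_i^\mu=\frac{a^\mu_{+,i}+a^\mu_{-,i}}{\sqrt2},\qquad
y_i=\Gamma\,\frac{U_{+,i}-U_{-,i}}{2}.
\]
Then $s_i$ has conditional mean $\tanh y_i$. As usual $A$ is read as a price return. We normalize it, and define the instantaneous volatility, by
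\begin{equation}
R(t)=\gamma\sqrt{2\alpha}\,\frac{A(t)}{\sqrt N},\qquad
\Sigma(t)=\E\big[R(t)^2\,\big|\,\text{strategies},\,y(t)\big].
\end{equation}

For $c\in\mathbb R^P$, an over-line denotes the average over patterns, $|c|$ is the Euclidean norm and $\|c\|=|c|/\sqrt P$. The two order parameters are
\[
z=\ovl{c},\qquad v=\ovl{c^2}-z^2 .
\]

The number $w_i=P^{-1/2}\sum_\mu x_i^\mu$ measures how much more often agent $i$ buys with her first strategy than with her second. A {\em bias profile} is a smooth function $\psi:\mathbb R\to\mathbb R$ which is bounded together with each of its derivatives. Put
\begin{equation}
y_i(c)=\psi(w_i)+\frac{x_i\cdot c}{\sqrt P}.
\label{init}
\end{equation}
We start the game from $y_i(c(0))$, where $c(0)$ is deterministic, has entries bounded uniformly in $P$, and has order parameters converging to some $(z_0,v_0)$. An example is $c^\mu(0)=z_0+(-1)^\mu\sqrt{v_0}$. The uniform initial conditions of Ref.~\cite{MC} correspond to constant $\psi$ and $c(0)=0$.

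The dynamics preserves the form (\ref{init}). In round $t$ only the coordinate $\mu=\mu(t)$ of $c$ changes:
\begin{equation}
c^\mu\ \to\ c^\mu-R(t),\qquad
R(t)=\frac{\gamma\sqrt P}{N}\sum_i\big(x_i^\mu s_i(t)+\omega_i^\mu\big).
\label{update}
\end{equation}

\section{The continuum time limit}

\subsection{A planar flow and the main results}

Let $w,g$ be independent standard Gaussians and $Y=\psi(w)+zw+\sqrt v\,g$. Define
\begin{equation}
\begin{aligned}
F(z,v)&=\gamma\,\E\log\cosh Y, &\qquad m&=\partial_zF=\gamma\,\E[w\tanh Y],\\
\kappa&=2\partial_vF=\gamma\,\E\sech^2Y, & b&=m-\kappa z=\gamma\,\E[\psi'(w)\sech^2Y].
\end{aligned}
\label{F}
\end{equation}
The second line uses Gaussian integration by parts. The functions $\kappa>0$ and $b$ are bounded and Lipschitz in $(z,v)$. They are also Lipschitz functions of $c$ for the norm $\|\cdot\|$, since $(w,Y)$ has the law of $(w_i,y_i(c))$ for a standard Gaussian vector $x_i$.

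For small $\alpha$ we shall show that $R\approx\kappa c^\mu+b$. Inserting this in Eq.~(\ref{update}) suggests, in the time $\tau=t/P$, the flow
\begin{equation}
\dot z=-m,\qquad \dot v=\kappa(\kappa-2)\,v+m^2\qquad(v\ge0),
\label{flow}
\end{equation}
and the volatility $G=m^2+\kappa^2v$. In terms of $r=\sqrt v$ the flow reads
\begin{equation}
\dot z=-\partial_zF,\qquad \dot r=-\partial_rF+\frac{G}{2r}.
\label{flowr}
\end{equation}
This is the descent of a free energy with entropy $\log r$, at a temperature $G/2$ which itself depends on the state.

A {\em cycle} is a non-constant periodic orbit of (\ref{flow}). It is {\em attracting} if it is asymptotically stable as a set. We write $\kappa_*(\phi)$, $b_*(\phi)$, $G_*(\phi)$ for values at phase $\phi$ of the cycle, $T_*$ for its period, and $\oint$ for the integral over one period. Set
\begin{equation}
\lambda(p)=\oint\big(|1-\kappa_*|^p-1\big).
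\label{lambda}
\end{equation}

\begin{lemma}\label{lem:cycle}
On any cycle $v>0$, neither $G_*$ nor $b_*/\kappa_*$ is constant, and $\max\kappa_*>2$. There is a unique $p_*>2$ with $\lambda(p_*)=0$, and $\lambda$ is negative on $[2,p_*)$ and positive on $(p_*,\infty)$.
\end{lemma}

\begin{proof}
If $z$ were constant, $v$ would solve an autonomous scalar equation and could not be periodic and non-constant. So $m\not\equiv0$, and variation of constants in the equation for $v$ gives $v>0$. If $b_*/\kappa_*$ were constant, $\dot z=-\kappa(z+b/\kappa)$ would force $z$ to be constant. If $G_*$ were constant, the cycle would be an orbit of a gradient flow by (\ref{flowr}), which is impossible.

Next, $\dot F=(\kappa/2-1)G$ and $G>0$. Hence $\kappa_*\le2$ would imply $\kappa_*\equiv2$, and then $\dot v=m^2$, a contradiction. Therefore $\lambda(p)\to\infty$ as $p\to\infty$. Finally $\oint\dot v/v=0$ gives $\lambda(2)=-\oint m^2/v<0$, and $\lambda$ is convex.
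\end{proof}

A constant $\psi$ has $b=0$, so uniform initial scores give no cycles of (\ref{flow}).

\begin{theorem}\label{thm:main}
Suppose that the flow (\ref{flow}) has an attracting cycle whose basin contains $(z_0,v_0)$. For every $\eps>0$ there are $\alpha_0>0$ and $C<\infty$ such that the following holds along any sequence of games with $P\to\infty$, $\alpha\le\alpha_0$, $\Gamma=2\gamma\alpha$ and initial scores (\ref{init}).

(i) For every fixed $\tau\ge C$, with probability tending to one there is a phase $\phi$ such that
\[
\big|\Sigma(\lfloor(\tau+s)P\rfloor)-G_*(\phi+s)\big|\le\eps\qquad\text{for all }0\le s\le1/\eps .
\]

(ii) For every $\theta\ge1$ and every fixed $\tau\ge C(1+\log\theta)$, all limit points of $\Prob\{|R(\lfloor\tau P\rfloor)|>\theta\}$ lie in the interval
\[
\big[\,C^{-1}\theta^{-p_*-\eps},\ C\,\theta^{-p_*+\eps}\,\big].
\]
\end{theorem}

Probabilities include the draw of the strategies. The theorem covers the usual limit in which $\alpha$ and $\Gamma$ are fixed. Since $\alpha_0$ depends neither on $\tau$ nor on $\theta$, the oscillation does not die out at fixed $\alpha$, and the long time tail has no cutoff.

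\begin{theorem}\label{thm:cubic}
Let $0<\eps\le1/100$. If a cycle satisfies $|\kappa_*-2|\le\eps$ and $\max v\le(1+\eps)\min v$, then $|p_*-3|\le5\eps$.
\end{theorem}

A fixed point with $v>0$ has $\kappa=2$. So $p_*\to3$ along every family of cycles which shrinks to such a point, as happens at a Hopf bifurcation.

\begin{theorem}\label{thm:exist}
For every $\eps>0$ there are $\gamma>0$ and an odd bias profile $\psi$ for which the flow has an attracting cycle with $|\kappa_*-2|<\eps$ and $\max v<(1+\eps)\min v$. The same then holds for all nearby $\gamma$ and all bias profiles close to $\psi$ in the supremum norm.
\end{theorem}

Oddness of $\psi$ means that the initial preference does not depend on how an agent labels her strategies. The three theorems together give our central result.

\begin{corollary}
For every $\eps>0$ there are $\gamma$, $\psi$, $(z_0,v_0)$ and $\alpha_0>0$ with the following property. At any fixed $\alpha\le\alpha_0$, when first $N\to\infty$ and then $\tau\to\infty$, the volatility does not converge, and every limit law of the return satisfies
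\[
C^{-1}\theta^{-3-\eps}\le\Prob\{|R|>\theta\}\le C\,\theta^{-3+\eps}\qquad(\theta\ge1).
\]
\end{corollary}

The rest of this section links the game to the flow, under the hypotheses of Theorem~\ref{thm:main}. Fix $L>2$ such that the cycle and the forward orbit of $(z_0,v_0)$ lie in $\{z^2+v<(L-2)^2\}$. Constants $C$ may depend on $\gamma$, $\psi$, the cycle and the initial data. Other dependences are indicated.

\subsection{Two estimates}

Given the strategies, the state $c$ and the pattern $\mu$, the return has mean and variance
\begin{equation}
W^\mu(c)+D^\mu(c)=\frac{\gamma\sqrt P}{N}\sum_i\big(x_i^\mu\tanh y_i(c)+\omega_i^\mu\big),\qquad
S^\mu(c)^2=\frac{\gamma^2\alpha}{N}\sum_i(x_i^\mu)^2\sech^2y_i(c).
\label{WDS}
\end{equation}
Here $W^\mu(c)$ is the expectation of the first sum over the strategies at fixed $c$, and $S^\mu\ge0$. Let $X$ be the matrix with rows $x_i$, and $d_i(c)=\psi'(w_i)\sech^2y_i(c)$. The following lemma is proved in Appendix~\ref{app:static}.

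\begin{lemma}\label{lem:static}
For $\|c\|\le L$,
\begin{equation}
\|W(c)-(\kappa c+b)\|\le C\,(1+\|c\|_\infty)/\sqrt P .
\label{clt}
\end{equation}
Let $\alpha\le\alpha_0$, with $\alpha_0$ small, and $\delta=C\sqrt{\alpha_0\log(1/\alpha_0)}$. With probability tending to one, $\|X\|_{\rm op}^2\le2N$ and, for all $\mu$ and all $c,c'$ in the ball $\|c\|\le L$,
\[
\|D(c)\|,\ \ S^\mu(c),\ \ \Big|\frac1N\sum_id_i(c)-\E d_1(c)\Big|\ \le\ \delta,\qquad
\|D(c)-D(c')\|,\ \ \|S(c)-S(c')\|\ \le\ \delta\|c-c'\| .
\]
\end{lemma}

We call the strategies {\em good} when these bounds hold. We extend $D$ and $S$ outside the ball by composing them with the radial projection onto it. This preserves the bounds.

Following Ref.~\cite{CH}, we let the rounds occur at Poisson times. Each pattern has an independent clock of rate one, and each ring carries an independent standard Gaussian mark $Z$. At a ring of clock $\mu$ the return is $R^\mu(c,Z)$, the $\Phi(Z)$-quantile of its conditional law, where $\Phi$ is the Gaussian distribution function. Uniformly in $\mu$, in the strategies and in $\|c\|\le L$,
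\begin{equation}
\E_Z\big(R^\mu(c,Z)-W^\mu(c)-D^\mu(c)-S^\mu(c)Z\big)^2=o(1).
\label{quantile}
\end{equation}
Indeed the left side is a squared Wasserstein distance between a Gaussian and a sum of independent terms of size $O(N^{-1/2})$ with the same bounded variance. Along any subsequence on which the variance converges, Lindeberg's theorem and the convergence of second moments make this distance vanish.

A process $V$ in $\mathbb R^P$ has {\em jump vector} $J=J(s,Z)$ if a ring of clock $\nu$ at time $s$ with mark $Z$ lowers $V^\nu$ by $J^\nu(s,Z)$, and $V$ is otherwise constant. All jump vectors are predictable. The filtration $\mathcal F_s$ contains the strategies from the start.

\begin{lemma}\label{lem:gronwall}
Let $q\ge2$ and suppose that $\E_Z|J|^q\le C_1(|V|^q+\chi_s^q)$ for a process $\chi_s\ge0$. Then, with $C=C(q,T,C_1)$,
\[
\E\Big[\sup_{s\le T}|V(s)|^q\,\Big|\,\mathcal F_0\Big]\le C|V(0)|^q+C\,\E\Big[\int_0^T\chi_s^q\,ds\,\Big|\,\mathcal F_0\Big].
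\]
The same holds for stopped processes and for any initial time.
\end{lemma}

\begin{proof}
A ring of clock $\nu$ changes $|V|^q$ by at most $\frac q2(|V|+|J|)^{q-2}\big(2|V^\nu J^\nu|+(J^\nu)^2\big)$. The sum of these bounds over $\nu$ is at most $\frac q2(|V|+|J|)^q$. Bound the supremum of $|V|^q$ by its initial value plus its total variation, take compensators, and apply Gronwall's inequality after localization.
\end{proof}

\subsection{Rounded dynamics and cavity copies}

We want to compare the game with a copy from which one pattern has been removed. The difficulty is that the removal shifts the phase of the cycle, and a phase shift does not decay. We avoid it by rounding $\kappa$ and $b$ on a randomly shifted grid, so that with high probability the two copies use exactly the same coefficients.

Fix a mesh $0<h\le\delta$. The {\em rounded process} $\tilde c$ starts from $c(0)$, uses the same clocks and marks as $c$, and has jump vector
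\begin{equation}
\tilde R^\nu=\hat\kappa\,\tilde c^\nu+\hat b+D^\nu(\tilde c)+S^\nu(\tilde c)Z .
\label{rounded}
\end{equation}
During $(kh,(k+1)h]$ the pair $(\hat\kappa,\hat b)$ is the value of $(\kappa,b)$ at $\tilde c(kh)$, rounded down to the lattice $h(\mathbb Z^2+\upsilon_k)$. The shifts $\upsilon_k$ are uniform on $[0,1)^2$, independent of each other and of everything else, and are included in $\mathcal F_0$.

The {\em cavity copy} $c^{(\mu)}$ follows the same rule, with three changes. Its coordinate $\mu$ is held at zero. It uses functions $D',S'$ obtained by setting every $x_i^\mu$ to zero in the sums (\ref{WDS}), also inside $w_i$, with $W$ unchanged. It rounds its own values of $(\kappa,b)$, with the same shifts. Thus $c^{(\mu)}$ is independent of the entries $a^\mu_{\pm,i}$.

Let $\Delta=\tilde c-c^{(\mu)}$, so that $\Delta^\mu=\tilde c^\mu$. Let $\tau_\dagger$ be the first grid time at which $\tilde c$ and some cavity copy obtain different rounded values, and put $\tau_\dagger=0$ if the strategies are not good. Before $\tau_\dagger$ the jump vector of $\Delta$ satisfies $J^\mu=\tilde R^\mu$ and
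\begin{equation}
J=\hat\kappa\,\Delta+\hat b\,e_\mu+\mathcal E,\qquad |\mathcal E|\le(1+|Z|)\big(\delta|\Delta|+\chi_s\big).
\label{cavity}
\end{equation}
Here $e_\mu$ is a coordinate vector and, with the convention $D'^\mu=S'^\mu=0$,
\[
\chi_s=\big(|D(c^{(\mu)})-D'(c^{(\mu)})|+|S(c^{(\mu)})-S'(c^{(\mu)})|\big)\,1_{\rm good}.
\]
Appendix~\ref{app:cavity} shows that for large $P$, uniformly in $s$, $\mu$ and $h$,
\begin{equation}
\E\chi_s^q\le C_q\,\delta^q .
\label{chi}
\end{equation}

\begin{lemma}\label{lem:deloc}
For fixed $\tau$ and $q\ge2$, $\E\sup_{s\le\tau\wedge\tau_\dagger}|\Delta(s)|^q\le C_{q,\tau}$ uniformly in $\mu$ and $h$. For fixed $h$, with probability tending to one, $\tau_\dagger>\tau$ and $\sup_{s\le\tau}\|\tilde c(s)\|_\infty\le P^{1/3}$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:gronwall}, (\ref{cavity}), (\ref{chi}) and $|\Delta(0)|=|c^\mu(0)|$. Take $q=4$ and a union bound over $\mu$. Except with probability $O(P^{-1/3})$, every copy has $|\Delta|\le P^{1/3}$ up to time $\tau\wedge\tau_\dagger$. The values of $(\kappa,b)$ in all copies are then within $CP^{-1/6}$ of those of $\tilde c$.

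The shift $\upsilon_k$ is independent of $\tilde c(kh)$. Hence, with probability tending to one, at each of the finitely many grid times the values for $\tilde c$ are farther than $CP^{-1/6}$ from all grid lines. On these events, and for good strategies, no first disagreement can occur by time $\tau$.
\end{proof}

\subsection{Following the cycle}

Let $\phi_s$ be the phase of a point of the cycle nearest to the order parameters of $\tilde c(s)$, chosen measurably.

\begin{proposition}\label{prop:ctl}
Given $\eta,T>0$, there is $\tau_0$ such that the following holds if $\alpha_0$ is small enough, for every fixed $\tau$.

(a) For fixed $h$, with probability tending to one, the following is true for all $s\in[\tau_0,\tau]$ and $s'\in[0,T]$: the quantities $z,v,\hat\kappa,\hat b$ of the rounded process at time $s+s'$ are within $\eta$ of the values of $z,v,\kappa,b$ on the cycle at phase $\phi_s+s'$.

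(b) $\sup_{s\le\tau}\E_Z\|R(c(s),Z)-\tilde R(s,Z)\|^2\to0$ in probability, when $P\to\infty$ and then $h\to0$.

(c) The return $R(\lfloor\tau P\rfloor)$ of the discrete game can be coupled with $\tilde R^\mu(\tau,Z)$, where $\mu$ is uniform and $\mu,Z$ are drawn afresh, so that their difference tends to zero in probability in the same limit.
\end{proposition}

\begin{proof}
(a) Stop at $\tau_\dagger$ or when $\tilde c$ leaves the ball. The drifts of $\ovl{\tilde c}$ and $\ovl{\tilde c^2}$ are
\[
-\E_Z\ovl{\tilde R}\qquad\text{and}\qquad\E_Z\ovl{\tilde R^2-2\tilde c\tilde R}.
\]
Both are bounded. The two martingale parts have variance at most
\[
\frac{C}{P^2}\sum_\nu\E\int\big(1+(\tilde c^\nu)^4+\E_Z(\tilde R^\nu)^4\big)\,ds=O(1/P),
\]
by Lemma~\ref{lem:deloc}, (\ref{cavity}) and (\ref{chi}) applied to the copy $c^{(\nu)}$. By Doob's inequality they tend to zero uniformly on bounded intervals. In particular the order parameters move by at most $Ch+o(1)$ between grid times, and so with probability tending to one
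\begin{equation}
|\hat\kappa-\kappa(\tilde c)|+|\hat b-b(\tilde c)|\le Ch .
\label{lag}
\end{equation}
It follows that $\E_Z\|\tilde R-(\kappa\tilde c+b)\|^2\le C\delta^2$. Replacing $\tilde R$ by $\kappa\tilde c+b$ in the drifts gives the flow (\ref{flow}), written in the coordinates $(z,z^2+v)$. So the order parameters solve its integral equation, with an error at most $C\delta$ in the vector field and an additive error $o(1)$.

Given $\eta'>0$, choose $\rho>0$ such that the closed $\rho$-neighborhood of the cycle lies in the basin and its forward orbit stays within $\eta'$ of the cycle. By asymptotic stability and compactness, the flow maps this neighborhood into the $\rho/2$-neighborhood in some time $T_1$. It takes $(z_0,v_0)$ into the latter at some time $\tau_0$. Apply Gronwall's inequality on $[0,\tau_0]$ and then on successive intervals of length $T_1$. If $\delta$ is below a threshold which does not depend on $\tau$, the order parameters stay within $2\eta'$ of the cycle after $\tau_0$, and $\|\tilde c\|\le L-1$ throughout. Thus, with probability tending to one, the process is not stopped. A last use of Gronwall's inequality on an interval of length $T$ gives (a) for small $\eta'$ and $\delta$.

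(b) Let $V=c-\tilde c$. Stop at $\tau_\dagger$, or when (\ref{lag}) fails, or when $\|\tilde c\|>L-1$, $\|\tilde c\|_\infty>P^{1/3}$ or $\|V\|>1$. Before that time $\|c\|\le L$ and $\|c\|_\infty/\sqrt P\le\|V\|+P^{-1/6}$. Lemma~\ref{lem:static} and (\ref{quantile}) then give
\[
\E_Z\|R-\tilde R\|^2\le C(\|V\|^2+h^2)+o(1).
\]
By Lemma~\ref{lem:gronwall}, the stopped process has $\E\sup_{s\le\tau}\|V\|^2\le C_\tau h^2+o(1)$. It is therefore stopped before $\tau$ with probability at most $C_\tau h^2+o(1)$, and (b) follows.

(c) The ring number $\lfloor\tau P\rfloor$ occurs at a time $\tau'=\tau+o(1)$. Inside the ball $\E_Z\|\tilde R\|^2\le C$. For any small $\rho$, Lemma~\ref{lem:gronwall} therefore bounds by $C\rho$ the expected supremum of $\|\tilde c(s)-\tilde c(\tau-\rho)\|^2$ over $|s-\tau|\le\rho$, for the process stopped as in (a). Hence $\|\tilde c(\tau')-\tilde c(\tau)\|\to0$, and (\ref{lag}) gives $\E_Z\|\tilde R(\tau')-\tilde R(\tau)\|^2\le Ch^2+o(1)$. Now use (b) at time $\tau'$.
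\end{proof}

\section{Cyclic states}

\subsection{The volatility}

The mean square of $\kappa c^\mu+b$ over patterns is $(\kappa z+b)^2+\kappa^2v=G$. By (\ref{rounded}) and Proposition~\ref{prop:ctl}(a), $\E_Z\|\tilde R\|^2$ is therefore within $C(\eta+\delta)$ of $G_*(\phi_s+s')$ on every window of length $T$. By part (b) the same is true of $\Sigma=\E_Z\|R\|^2$. The ring number $\lfloor sP\rfloor$ occurs at time $s+o(1)$, uniformly for bounded $s$, and $G_*$ is continuous. Taking $T=2+1/\eps$ and $\eta$ small proves Theorem~\ref{thm:main}(i).

\subsection{Power-law tails}

Each occurrence of a pattern multiplies its coordinate by about $1-\kappa$. A pattern which happens to occur mostly while $\kappa>2$ builds up a large return. We now turn this into a proof of Theorem~\ref{thm:main}(ii). Assume $\eps<p_*-2$ and write $p_\pm=p_*\pm\eps$. Fix a pattern $\mu$; all bounds are uniform in $\mu$ and $h$.

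{\em The ideal rule.} Start at a phase $\phi$ and let $\Delta$ have the jump vector $\kappa_*(\phi+s)\Delta+b_*(\phi+s)e_\mu$. Over a block of length $T=nT_*$ this gives the map
\[
\Delta\mapsto M\Delta+Be_\mu .
\]
The matrix $M$ is diagonal, and $M^\nu$ is the product of $1-\kappa_*$ over the rings of clock $\nu$. The $M^\nu$ are independent, with a common law which does not depend on $\phi$. The variable $B$ depends only on clock $\mu$, and each of its moments is bounded uniformly in $\phi$. The exponential formula for Poisson processes gives
\[
\E|M^\nu|^q=e^{n\lambda(q)}.
\]
We fix $n\ge2$ and $\Lambda\ge2$ such that
\begin{equation}
\big(\E|M^\nu|^{p_-}\big)^{1/p_-}\le\tfrac14,\qquad
\Prob\{|M^\nu|\ge2\Lambda\}\ge8\Lambda^{-p_+}.
\label{block}
\end{equation}
The first condition holds for all large $n$ because $\lambda(p_-)<0$. If the second failed for every $\Lambda\ge2$, then for $p_*<q<p_+$ the moment $\E|M^\nu|^q$ would be bounded by a constant depending only on $q$ and $p_+$. This is false for large $n$, because $\lambda(q)>0$.

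{\em The error over a block.} Apply Proposition~\ref{prop:ctl} with this $T$, with a small $\eta$ to be chosen last, and with $\delta\le\eta$. Divide time into consecutive blocks of length $T$. The last ends at $\tau$, and the first begins in $[\tau_0,\tau_0+T)$. In a block which begins at time $s$, the ideal rule is taken with phase $\phi_s$.

From time $\tau_\dagger$, or from the first time in a block at which $\hat\kappa$ or $\hat b$ is farther than $\eta$ from its ideal value, we let $\Delta$ follow the ideal rule. (If $\tau_\dagger$ precedes the first block, $\Delta$ is held constant until then.) This modification takes effect with probability $o(1)$. By (\ref{cavity}), the jump vector of the modified process always differs from the ideal one by at most $C(1+|Z|)(\eta+\eta|\Delta|+\chi_s)$.

Let $\Delta_j$ and $\mathcal F_j$ be the state and the past at the beginning of block $j$. Apply Lemma~\ref{lem:gronwall} first to $\Delta$, and then to its difference from the ideal evolution. For $q\in\{p_-,p_+\}$ we obtain
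\begin{equation}
\Delta_{j+1}=M\Delta_j+Be_\mu+\mathcal R_j,\qquad
\E\big[|\mathcal R_j|^q\,\big|\,\mathcal F_j\big]\le C\eta^q(1+|\Delta_j|)^q+C\,\Xi_{j,q},
\label{step}
\end{equation}
where $\Xi_{j,q}=\E[\int_{\rm block}\chi_s^q\,ds\,|\,\mathcal F_j]$ has mean at most $C\eta^q$ by (\ref{chi}). From here on constants may depend on $T$ and $p_\pm$, but not on $\eta$ or $\tau$.

{\em Upper bound.} Let $\|\cdot\|_{p_-}$ be the $L^{p_-}$ norm of the Euclidean length. Minkowski's inequality in $L^{p_-/2}$, applied conditionally to $\sum_\nu(M^\nu)^2(\Delta_j^\nu)^2$, gives $\|M\Delta_j\|_{p_-}\le\frac14\|\Delta_j\|_{p_-}$. For small $\eta$, Eq.~(\ref{step}) thus yields
\[
\|\Delta_{j+1}\|_{p_-}\le\tfrac12\|\Delta_j\|_{p_-}+C .
\]
Lemma~\ref{lem:deloc} bounds the initial value. Hence
\begin{equation}
\|\Delta_j\|_{p_-}\le K_0/2\qquad(j\ge j_0),
\label{K0}
\end{equation}
where $K_0$ does not depend on $\eta$, and $j_0$ does not depend on $P$ or $\tau$. By (\ref{cavity}), (\ref{chi}) and Markov's inequality, $\Prob\{|\tilde R^\mu(\tau)|>\theta/2\}\le C\theta^{-p_-}+o(1)$ once $\tau$ exceeds a constant. Proposition~\ref{prop:ctl}(c) gives the upper bound.

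{\em Lower bound: growth.} Write $p=p_+$ and, for a large constant $K$, define
\[
\mathcal C_k=\big\{\Delta:\ |\Delta^\mu|\ge K\Lambda^k,\ |\Delta|\le2|\Delta^\mu|\big\}.
\]
Call the coordinates other than $\mu$ the {\em rest} of a vector. Suppose that $\Delta_j\in\mathcal C_k$ and $\Xi_{j,p}\le\Lambda^{pk}$. Put $d=|\Delta_j^\mu|$ and condition on $\mathcal F_j$.

By (\ref{block}) and Chebyshev's inequality, the rest of $M\Delta_j$ has length at most $d$ with probability at least $3/4$. Independently, $|M^\mu|\ge2\Lambda$ with probability at least $8\Lambda^{-p}$. The events $|B|>d/2$ and $|\mathcal R_j|>d/2$ have total probability at most $C\eta^p+CK^{-p}$. This is less than $2\Lambda^{-p}$ for $K$ large and $\eta$ small.

So with probability at least $4\Lambda^{-p}$ we have $|\Delta^\mu_{j+1}|\ge(2\Lambda-1)d\ge\Lambda d$, while the rest of $\Delta_{j+1}$ has length at most $3d/2$. In that case $\Delta_{j+1}\in\mathcal C_{k+1}$. Markov's inequality for $\Xi_{j,p}$ now gives
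\begin{equation}
\Prob\{\Delta_{j+1}\in\mathcal C_{k+1}\}\ge4\Lambda^{-p}\Big(\Prob\{\Delta_j\in\mathcal C_k\}-C\eta^p\Lambda^{-pk}\Big).
\label{growth}
\end{equation}

{\em Lower bound: entrance.} We claim that, from any phase and any value of $\Delta^\mu$, the ideal rule gives $|M^\mu\Delta^\mu+B|\ge K+K_0+2$ with probability at least some $2\pi_0>0$.

The function $b_*/\kappa_*$ is continuous and not constant. Hence there is $\rho\in(0,1)$ such that, for every real $c$, the set of phases with $|\kappa_*c+b_*|\ge2\rho$ has measure at least $\rho$. It follows that after one period the coordinate $\mu$ is at distance at least $\rho$ from any prescribed point, with probability at least $\rho e^{-T_*}$. Indeed, if it starts that far from the point, it suffices that its clock does not ring. Otherwise it suffices that the clock rings exactly once, at a phase in the set just described.

The remaining $n-1$ periods apply an independent map $c\mapsto M'c+B'$. Since $\max\kappa_*>2$, the event $|M'|\ge(K+K_0+2)/\rho$ has a positive probability, which does not depend on the phase. Taking $-B'/M'$ as the prescribed point proves the claim.

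For $j\ge j_0$, Eq.~(\ref{K0}) gives $|\Delta_j|\le K_0$ with probability at least $3/4$. In that case the rest of $M\Delta_j$ has length at most $K_0$ with probability at least $15/16$, independently of clock $\mu$. Also $\Prob\{|\mathcal R_j|>1\}\le C\eta^{p_-}$. Since $\pi_0$ does not depend on $\eta$, we get $\Prob\{\Delta_{j+1}\in\mathcal C_0\}\ge\pi_0$ for small $\eta$.

{\em Conclusion.} Choose $\eta$ so that also $C\eta^p\le\pi_0/2$. Induction in (\ref{growth}) shows that $\Delta(\tau)\in\mathcal C_k$ with probability at least $\pi_0\Lambda^{-pk}$, provided that there are more than $j_0+k$ blocks. By (\ref{chi}), the event $\chi_\tau>\Lambda^k$ has at most half this probability. If $\Delta(\tau)\in\mathcal C_k$, $\chi_\tau\le\Lambda^k$, $|Z|\le1$ and no modification took effect, then (\ref{cavity}) gives
\[
|\tilde R^\mu(\tau)|\ge(\min\kappa_*-5\eta)K\Lambda^k-C-2\Lambda^k\ge2\Lambda^k ,
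\]
for $K$ large and $\eta$ small. Thus $\Prob\{|\tilde R^\mu(\tau)|\ge2\Lambda^k\}\ge\frac14\pi_0\Lambda^{-pk}-o(1)$. Take $k$ with $\Lambda^{k-1}\le\theta<\Lambda^k$ and use Proposition~\ref{prop:ctl}(c).

The constants were chosen in the order $T,\Lambda,K_0,K,\pi_0,\eta,\alpha_0$, and none depends on $\theta$ or $\tau$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{The cubic law}

We prove Theorem~\ref{thm:cubic}. Put $u=\kappa-2$. Along the flow,
\begin{equation}
\frac{d}{d\tau}\log v=2u+u^2+\frac{m^2}{v},\qquad
\frac{d}{d\tau}(F-v)=\Big(1+\frac u2\Big)u^2v-\Big(1-\frac u2\Big)m^2 .
\label{balance}
\end{equation}
Both right sides integrate to zero over a period, and $\oint u^2>0$ by Lemma~\ref{lem:cycle}. Define $\varrho$ by $\oint m^2/v=\varrho\oint u^2$. The second identity gives
\[
\max(\varrho,1/\varrho)\le(1+\eps)\,\frac{1+\eps/2}{1-\eps/2},\qquad\text{so}\qquad|\varrho-1|\le2.1\,\eps .
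\]
The first identity gives $\oint u=-\frac12(1+\varrho)\oint u^2$. Since $|1-\kappa|=1+u$, Taylor's formula in (\ref{lambda}) yields, for $p\ge2$,
\begin{equation}
\lambda(p)=\frac p2\,\big[(p-1)\vartheta-1-\varrho\big]\oint u^2,\qquad
(1-\eps)^{p-2}\le\vartheta\le(1+\eps)^{p-2}.
\end{equation}
The bracket equals $p-3+O(\eps)$. At $p=3-5\eps$ we have $(p-1)\vartheta\le(2-5\eps)(1+\eps)\le2-3\eps$, so the bracket is negative. At $p=3+5\eps$ we have $(p-1)\vartheta\ge(2+5\eps)(1-1.05\,\eps)\ge2+2.8\,\eps$, so it is positive. Hence $|p_*-3|\le5\eps$. \qed

The proof does not use the explicit form (\ref{F}) of $F$. It uses only that $m$ and $\kappa/2$ are the two derivatives of a single function. For a small cycle the exponent is $2+\varrho$ to leading order, and the existence of this function forces $\varrho\to1$.

\section{The case of committed agents}

It remains to produce cycles. We use populations in which some agents start with no bias, while the others are strongly committed to their more bullish or their more bearish strategy.

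Split $(0,\infty)$ into sets $\mathcal B_0,\mathcal B_+,\mathcal B_-$, each a finite union of intervals. Take odd bias profiles $\psi_\gamma$ such that $\psi_\gamma/\gamma$ tends almost everywhere to $0$, $+\infty$, $-\infty$ on these sets as $\gamma\to\infty$.

The substitution $(z,r)\to(\ell z,\ell r)$ turns the flow with potential $F$ into the flow with potential $\ell^{-2}F(\ell z,\ell r)$. It changes neither $\kappa$ nor $\max v/\min v$. With $\ell=\gamma$, the new derivatives $\partial_zF$ and $\partial_rF$ are $\E[w\tanh Y]$ and $\E[g\tanh Y]$, where $Y=\psi_\gamma(w)+\gamma(zw+rg)$. For $r>0$ further derivatives can be moved onto the Gaussian density of $g$. By dominated convergence, the vector field converges with all derivatives, locally uniformly in $r>0$, to that of
\begin{equation}
F_0(z,r)=\E\big[\,|zw+rg|\,;\,|w|\in\mathcal B_0\big]-Iz,\qquad
I=\E\big[|w|;|w|\in\mathcal B_-\big]-\E\big[|w|;|w|\in\mathcal B_+\big].
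\label{F0}
\end{equation}
The number $I$ is the excess supply of the committed agents. Since $F_0$ is homogeneous of degree one, $m$, $\partial_rF_0$ and $G$ depend only on $\zeta=z/r$. We write $\varphi=\Phi'$.

\subsection{A single threshold}

Cycles already occur for a very simple rule: agents with $|w_i|<w_1$ are committed bears, and the others have no bias.

\begin{proposition}
Let $\mathcal B_-=(0,w_1]$ and $\mathcal B_0=(w_1,\infty)$, with $w_1$ smaller than $\sqrt{2\log2}$ and sufficiently close to it. For all large $\gamma$ the flow with profile $\psi_\gamma$ has an attracting cycle.
\end{proposition}

\begin{proof}
Let $\E_0$ be the expectation restricted to $|w|>w_1$, and $I_0=\E_0|w|$. Then $I<I_0$, and $I_0-I\to0$ as $w_1\to\sqrt{2\log2}$. For the potential $F_0$,
\[
m=\E_0\big[w(2\Phi(w\zeta)-1)\big]-I,\qquad\kappa r=2\,\E_0\varphi(w\zeta).
\]
The function $m(\zeta)$ increases from $-I_0-I$ to $I_0-I$. Its zero $\zeta_0$ tends to $+\infty$ as $w_1\to\sqrt{2\log2}$. There is a single fixed point, given by $\zeta=\zeta_0$ and $\kappa=2$. The Jacobian of (\ref{flowr}) there is
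\[
\begin{pmatrix}-k&\zeta_0k\\-\zeta_0k&\zeta_0^2k-2\end{pmatrix},\qquad
k=\frac{m'(\zeta_0)}{r}=\frac2r\,\E_0\big[w^2\varphi(w\zeta_0)\big]\ge2w_1^2 .
\]
Its determinant is $2k$ and its trace is $(\zeta_0^2-1)k-2$. The fixed point is therefore a source when $\zeta_0$ is large.

The function $G(\zeta)$ is bounded and bounded away from zero, so $\dot r>0$ for small $r$. Since $I<I_0$, the potential $F_0$ is at least a positive multiple of $\sqrt{z^2+r^2}$. Hence $\frac{d}{d\tau}(z^2+r^2)=G-2F_0$ is negative far from the origin. Take a large region $\{r\ge r_0,\ z^2+r^2\le r_1^2\}$ and remove a small suitable ellipse around the source. We get a compact annulus without fixed points, into which the field points strictly. These properties persist for large finite $\gamma$.

By the Poincar\'e--Bendixson theorem the annulus then contains periodic orbits. Each surrounds the hole, so they are nested. The field is real analytic for $r>0$, being an integral of bounded functions against Gaussian kernels. If the orbits were infinitely many, they would accumulate on a periodic orbit whose return map is the identity. The union of all such orbits would be open and closed in the annulus, contradicting the behavior at the boundary. So they are finitely many. The innermost attracts from inside and the outermost from outside, and therefore one of them attracts from both sides.
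\end{proof}

\subsection{The onset of cycles}

We now prove Theorem~\ref{thm:exist}. Take $\mathcal B_0=(1,1+\rho)$ and let $\pi_\rho=\Prob\{|w|\in\mathcal B_0\}$. Given $\zeta_0>0$ and a small $\rho$, split the complement of $\mathcal B_0$ into $\mathcal B_\pm$ so that $I=(2\Phi(\zeta_0)-1)\pi_\rho$. This is possible by the intermediate value theorem. Dividing $F_0$ by $\pi_\rho$ is another rescaling of $(z,r)$. As $\rho\to0$ the field converges, in the same sense as before, to that of
\[
F_1=\E|z+rg|-(2\Phi(\zeta_0)-1)\,z,\qquad
m=2\big(\Phi(\zeta)-\Phi(\zeta_0)\big),\qquad\kappa r=2\varphi(\zeta).
\]
A hyperbolic attracting cycle persists under $C^1$-small changes of the field. Small changes of $\gamma$, and of $\psi$ in the supremum norm, are of this kind. It is therefore enough to show that $F_1$ undergoes a non-degenerate supercritical Hopf bifurcation as $\zeta_0$ varies.

Let $Q(\zeta)=m/(\kappa r)$, so that $Q'=1+\zeta Q$ and $Q(\zeta_0)=0$. Near the fixed point use the coordinates $\zeta$ and $\xi=-\log z$. Eq.~(\ref{flowr}) gives
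\[
r\dot\zeta=\zeta\kappa r-m-\tfrac12\zeta^2G\,e^{\xi},\qquad r\dot\xi=m/\zeta,\qquad G=4\varphi^2(1+Q^2).
\]
After division by the positive factor $\zeta^2G/(2r)$, which does not change the orbits, this is a system of predator--prey type:
\begin{equation}
\dot\zeta=f_1(\zeta)-e^{\xi},\qquad\dot\xi=f_2(\zeta),\qquad
f_1=\frac{\zeta-Q}{\zeta^2\varphi\,(1+Q^2)},\quad f_2=\frac{Q}{\zeta^3\varphi\,(1+Q^2)} .
\label{pp}
\end{equation}
At the fixed point the Jacobian has determinant $f_1f_2'>0$ and trace $f_1'(\zeta_0)$. We have
\begin{equation}
(\log f_1)'=\zeta-\frac2\zeta-\frac{\zeta Q}{\zeta-Q}-\frac{2Q(1+\zeta Q)}{1+Q^2}.
\label{logf}
\end{equation}
At $\zeta_0$ this equals $\zeta_0-2/\zeta_0$. So the eigenvalues cross into the right half plane, with non-zero speed, at $\zeta_0=\sqrt2$.

Set $\zeta_0=\sqrt2$ and $t=\zeta-\sqrt2$. Then $Q=t+t^2/\sqrt2+O(t^3)$, and (\ref{logf}) becomes
\[
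\Big(2t-\frac{t^2}{\sqrt2}\Big)-\big(t+\sqrt2\,t^2\big)-\big(2t+3\sqrt2\,t^2\big)+O(t^3)
=-t-\frac{9}{\sqrt2}\,t^2+O(t^3).
\]
Hence $f_1'''=-9\sqrt2\,f_1<0$ at the fixed point. There we also have $f_2''/f_2'=Q''+2(\zeta_0-3/\zeta_0)=3\zeta_0-6/\zeta_0=0$.

We use the Hopf theorem in the following form (Ref.~\cite{GH}, Sec.~3.4). Suppose that a smooth planar family has a fixed point whose eigenvalues cross the imaginary axis transversally. Write it at the crossing as $\dot x=-\omega y+f$, $\dot y=\omega x+g$, with $f$ and $g$ vanishing to second order. If
\[
f_{xxx}+f_{xyy}+g_{xxy}+g_{yyy}
+\frac1\omega\big[f_{xy}(f_{xx}+f_{yy})-g_{xy}(g_{xx}+g_{yy})-f_{xx}g_{xx}+f_{yy}g_{yy}\big]<0
\]
at the origin, then hyperbolic attracting cycles exist on the unstable side, and they shrink to the fixed point.

System (\ref{pp}) takes this form with $x=t$ and with $y$ a positive multiple of $\xi-\log f_1(\zeta_0)$. All mixed derivatives vanish, $g$ does not depend on $y$, and $g_{xx}=0$. The displayed expression is thus $f_1'''<0$. The cycles shrink to a point where $\kappa=2$ and $v>0$, which proves Theorem~\ref{thm:exist}. \qed

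\section{Conclusions}

We have shown that the collective temperature of the MG need not reach a stationary value. At small $\alpha$, suitable initial biases make it oscillate at all times in the thermodynamic limit. The oscillation, combined with the random arrival of information, gives the returns a power-law tail. No change in the rules of the game is required. The limiting exponent at the onset of the cycles is $3$, as a consequence of the two balance laws (\ref{balance}).

The scope of the result should be kept in mind. The initial scores are correlated with the strategies, and our examples contain many committed agents. The value $3$ is reached by letting first $\alpha$ and then the amplitude tend to zero, and we give no mechanism which would tune a market to the onset. The volatility is close to periodic and the mean return $m$ oscillates with it, so the long memory of real volatility is not reproduced. Finally, we have not treated infinite learning rate, non-linear payoffs, or times which diverge before $N$.

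\appendix

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

An entry $x^\mu$ takes the values $0,\pm\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Hence $\E[x^\mu f(x^\mu)]=\E f'(x')$, with $x'$ uniform on $[-\sqrt2,\sqrt2]$. This gives
\[
W^\mu(c)=\gamma\,\E'\big[(\psi'(w_1)+c^\mu)\sech^2y_1(c)\big],
\]
where $w_1,y_1$ refer to agent $1$, and under $\E'$ her entry $\mu$ is replaced by $x'$. Both $\sech^2y_1$ and $\psi'(w_1)\sech^2y_1$ are functions of $(w_1,x_1\cdot c/\sqrt P)$ with bounded derivatives. Replace the entries of $x_1$ by Gaussians one at a time. By Taylor's formula, entry $\nu\ne\mu$ costs at most $C(1+|c^\nu|)^3P^{-3/2}$, and entry $\mu$ at most $C(1+|c^\mu|)P^{-1/2}$. On the ball the total is at most $C(1+\|c\|_\infty)/\sqrt P$. The Gaussian expectations, multiplied by $\gamma$, are $\kappa$ and $b$. So
\[
|W^\mu-\kappa c^\mu-b|\le C(1+|c^\mu|)(1+\|c\|_\infty)/\sqrt P,
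\]
which implies (\ref{clt}).

For the other bounds put $\ell=\alpha_0\log(1/\alpha_0)$ and recall that $P\le\alpha_0N$. The rows $x_i$ are independent, isotropic and subgaussian with an absolute constant. For any set $\mathcal I$ of rows, $\|X_{\mathcal I}\|_{\rm op}\le\sqrt{|\mathcal I|}+C(\sqrt P+t)$ with probability at least $1-2e^{-t^2}$ (Ref.~\cite{Vershynin}, Theorem~4.6.1). There are at most $e^{C\ell N}$ sets with $|\mathcal I|\le2\alpha_0N$. So with probability tending to one
\begin{equation}
\|X\|_{\rm op}^2\le2N,\qquad\|X_{\mathcal I}\|_{\rm op}^2\le C\ell N\quad\text{whenever }|\mathcal I|\le2\alpha_0N .
\label{sub}
\end{equation}

The Jacobian of $D$ is $\gamma(H-\E H)$, where $H(c)=N^{-1}\sum_ix_ix_i^{\mathsf T}\sech^2y_i(c)$. Take an $\alpha_0$-net of the ball for $\|\cdot\|$, with at most $(3L/\alpha_0)^P$ points, and a $\frac14$-net of the Euclidean unit sphere, with at most $9^P$ points. For fixed $c$ and a fixed unit vector $e$, the quantities
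\[
e^{\mathsf T}H(c)e,\qquad N^{-1}\sum_id_i(c),\qquad e\cdot D(0)/\sqrt P
\]
are averages of $N$ independent variables with bounded subexponential norms. By Bernstein's inequality, each deviates from its mean by more than $t\le1$ with probability at most $2e^{-Nt^2/C}$. Take a union bound with $t=C\sqrt\ell$. With probability tending to one, $\|D(0)\|\le C\sqrt\ell$, and at all net points $\|H-\E H\|_{\rm op}$ and $|N^{-1}\sum_id_i-\E d_1|$ are at most $C\sqrt\ell$.

Let $c$ be within $\alpha_0$ of a net point $c'$. By (\ref{sub}), $\sum_i(y_i(c)-y_i(c'))^2\le2\alpha_0^2N$. So at most $2\alpha_0N$ of these differences exceed $\sqrt{\alpha_0}$. Treating those rows separately gives $\|H(c)-H(c')\|_{\rm op}\le C\sqrt{\alpha_0}+C\ell$. The functions $\E H$, $\E d_1$ and $N^{-1}\sum_id_i$ are $C$-Lipschitz. The bounds therefore extend to the whole ball, and integrating the Jacobian gives both claims on $D$.

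Finally $S^\mu\le\gamma\sqrt{2\alpha}$. The triangle inequality in $\mathbb R^N$ and (\ref{sub}) give $|S^\mu(c)-S^\mu(c')|\le C\sqrt\alpha\,\|c-c'\|$. \qed

\section{The cavity field}\label{app:cavity}

We prove (\ref{chi}). Let $c$ be the projection of $c^{(\mu)}(s)$ onto the ball. It has $c^\mu=0$ and is independent of the pairs $(x_i^\mu,\omega_i^\mu)$. Let $y_i'$ and $d_i'$ be the values of $y_i(c)$ and $d_i(c)$ when $x_i^\mu$ is set to zero. They are independent of these pairs too, and they differ from $y_i(c)$ and $d_i(c)$ by $O(P^{-1/2})$. In particular $|S^\nu-S'^\nu|\le C\sqrt{\alpha/P}$ for $\nu\ne\mu$, and so $|S-S'|\le C\sqrt\alpha$.

Taylor's formula gives
\[
\tanh y_i(c)=\tanh y_i'+x_i^\mu d_i'/\sqrt P+O(1/P).
\]
For deterministic $c$ with $c^\mu=0$, it shows that $W^\mu(c)=\gamma\bar d(c)+O(P^{-1/2})$, where $\bar d(c)=\E d_1(c)$. Insert the expansion in (\ref{WDS}). Since $\|X\|^2_{\rm op}\le2N$ for good strategies, the remainders form a vector of length $O(P^{-1/2})$. Up to this vector,
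\begin{align*}
D^\nu-D'^\nu&=\frac\gamma N\sum_ix_i^\nu x_i^\mu d_i'\qquad(\nu\ne\mu),\\
D^\mu&=\frac\gamma N\sum_i\Big[\sqrt P\,\big(x_i^\mu\tanh y_i'+\omega_i^\mu\big)+\big((x_i^\mu)^2-1\big)d_i'\Big]
+\gamma\Big[\frac1N\sum_id_i(c)-\bar d(c)\Big].
\end{align*}
The last bracket is at most $\delta$ in absolute value for good strategies. Condition on everything except the pairs $(x_i^\mu,\omega_i^\mu)$. The other terms then form a sum of $N$ independent centered vectors in $\mathbb R^P$, each of length at most $C\sqrt P/N$. By symmetrization and the Khintchine--Kahane inequality, the length of this sum has $L^q$ norm at most $C_q\sqrt{P/N}\le C_q\delta$. Since $P^{-1/2}\le\delta$ for large $P$, Eq.~(\ref{chi}) follows. \qed

\end{document}
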